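# Partial covariate adjusted regression when the confounder is not recorded

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial covariate adjusted regression (PCAR; Şentürk and Nguyen, 2009) fits a linear model in which the response and some of the predictors have been multiplied by unknown functions of a recorded confounder. We ask whether the predictors that escape distortion can take the place of the confounder. We consider positive variables and bounded distortions with an arbitrary joint law, and we assume that one undistorted predictor is randomized and has a nonzero coefficient. This predictor may be binary if it is the only undistorted one. If it takes infinitely many values, other undistorted predictors that depend on the confounder are allowed, under a rank condition. For latent predictors bounded away from zero and infinity, we show that the regression is identified without the confounder. This holds for every slope when one predictor is distorted, and for almost every slope vector when several are. Under a rank condition on the inverse regression of the latent predictors, we construct root-$n$ asymptotically normal estimators and consistent variance estimators. For one distorted and one undistorted predictor we drop the bounds on the latent predictor and find a necessary and sufficient condition for identification. Failure requires a gamma distributed predictor.

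**Keywords:** Asymptotic normality; Entire functions; Identifiability; Method of moments; Multiplicative measurement error

## 1 Introduction

Covariate adjusted regression (CAR) was introduced by Şentürk and Müller (2005, 2006) for studies in which a common factor inflates or deflates several measurements at once. Their leading example concerns serum protein levels of haemodialysis patients, which vary with body mass index. Şentürk and Nguyen (2009) added predictors that are measured exactly, and so arrived at the PCAR model

$$Y=\gamma_0+\sum_{r=1}^p\gamma_rX_r+\sum_{j=1}^q\delta_jZ_j+e,\qquad \tilde Y=\psi(U)Y,\qquad \tilde X_r=\phi_r(U)X_r. \tag{1}$$

They estimate the coefficients by sorting the subjects into bins according to the confounder $U$. Later methods for CAR smooth against $U$ to estimate the distorting functions (Cui et al., 2009; Delaigle, Hall and Zhou, 2016; Zhang and Zhou, 2020). All of these need the value of $U$ for each subject. Yet the factor that rescales a panel of concentrations may be hydration or the dilution of a specimen, and it may never have been recorded.

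The goal of this paper is to show that the undistorted predictors, which distinguish PCAR from CAR, can make $U$ unnecessary. Suppose that $Z_1$ indicates a randomized treatment. The treatment adds $\delta_1$ to $Y$, so it adds $\delta_1\psi(U)$ to $\tilde Y$. A comparison of the two arms therefore measures the distortion of the response, much as the method of standard additions calibrates an assay in analytical chemistry. Note that $Z_1$ is not an instrument: it is independent of the latent predictors, and it enters the regression.

This device removes $\psi$ but leaves $\phi_1,\dots,\phi_p$, whose joint law is unknown. Most of our work goes into showing that, for bounded predictors, linearity of (1) determines the slopes in spite of them, apart from a null set of slope vectors. Neither the dimension of $U$ nor the smoothness of the distorting functions plays any role.

Without $U$, (1) is a measurement error model with dependent multiplicative errors in the response and in the predictors. Hwang (1986) and Iturria, Carroll and Firth (1999) treat multiplicative errors in the predictors, using outside information about the errors. For additive errors, Reiersøl (1950) characterized identification with one predictor. Ben-Moshe (2021) extended his theorem to several predictors when the errors are mutually independent or jointly normal. Schennach and Hu (2013) identify a nonlinear regression on one mismeasured predictor, with independent additive errors. Lewbel (1997) and Ben-Moshe, D'Haultfœuille and Lewbel (2017) build instruments from correctly measured regressors, for a response without multiplicative error. To our knowledge, none of the available results covers a distorted response and several distorted predictors whose errors have an unrestricted joint law.

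Section 2 describes the model and Section 3 the estimators. Identification and asymptotic normality are stated in Section 4, and Section 5 works through an example. The technical conditions and proofs are in Section 6, with three lemmas deferred to the Appendix. Section 7 discusses what remains open.

## 2 PCAR models with an unrecorded confounder

The data are $n$ independent copies of $(\tilde Y,\tilde X,Z)$ from (1). The target is $\alpha=(\gamma_0,\gamma^T,\delta^T)^T$, where $\gamma=(\gamma_1,\dots,\gamma_p)^T$. Write $\Psi=\psi(U)$ and $\Phi_r=\phi_r(U)$. These factors are positive and bounded, with mean one. The variables $Y$ and $X_r$ are positive.

We keep the dependence structure of PCAR. The vector $X$ is independent of $U$, the error is independent of $(X,Z,U)$, and $S=(Z_2,\dots,Z_q)^T$ may depend on both $X$ and $U$. We add that $Z_1$ is *randomized*, meaning independent of $(X,S,U)$, and that $\delta_1\ne0$. Two designs are covered.

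- **Design I.** $q=1$, and $Z_1$ is not constant.
- **Design II.** $q\ge2$, $Z_1$ has infinite support, and $\operatorname{var}\{E(S\mid\Psi)\}$ is nonsingular.

A treatment indicator fits Design I. A randomized dose, together with covariates such as age or skin fold thickness that are associated with the distortion, fits Design II.

A model is *admissible* if it satisfies conditions (C1)–(C4) of Section 6, which collect the above together with moment assumptions. A quantity is *identified* if it has the same value in all admissible models that produce the given law of $(\tilde Y,\tilde X,Z)$. The distorting functions are only required to be measurable, and $U$ may take values in any space.

Some assumption on $Z_1$ is needed, as the following exchange of roles shows.

**Proposition 1.** *Let $Y$ and $Y^*$ follow the regression in (1), with the same $Z$ but with different coefficients, predictors $X,X^*$ and errors $e,e^*$. Suppose that $X,X^*,e,e^*,Z$ are independent, that $X,X^*,Y,Y^*$ are positive and bounded, and that $EX=EX^*$ and $EY=EY^*$. Then there are distortions satisfying (C1) and (C2) under which the two regressions yield the same data. If $\delta=\delta^*=0$, these distortions are independent of $Z$.*

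Indeed, distort the first model by $U=(Y^*,X^*)$, with $\Psi=Y^*/EY^*$ and $\Phi_r=X_r^*/EX_r^*$, and distort the second symmetrically. Both give $\tilde Y=YY^*/EY$ and $\tilde X_r=X_rX_r^*/EX_r$. Thus neither the independence of $Z_1$ and $U$ nor the condition $\delta_1\neq0$ can be dropped.

## 3 Estimation procedure

For a multi-index $a\in\{0,1,\dots\}^p$, write $x^a=\prod_r x_r^{a_r}$ and $|a|=\sum_ra_r$. Let $\mathbf 1_r$ be the $r$th unit vector. Put

$$W=\gamma^TX,\qquad V=\gamma_0+W+e,\qquad \mu_a=E(X^a),\qquad m_r=E(X_r)=E(\tilde X_r),$$

and define the weighted moments

$$\nu_{a,k}=E(X^aV^k)/\mu_a .$$

The procedure has two steps. The first recovers $\delta$ and the $\nu_{a,k}$, and the second extracts $\gamma$ from them. We describe both at the population level. They are justified by Lemmas 1 and 3.

**First step.** In both designs, $\delta_1=\operatorname{cov}(\tilde Y,Z_1)/\operatorname{var}(Z_1)$. In Design I, start from $\nu_{a,0}=1$, and for $k\ge1$ compute recursively

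$$P_{a,k}=\sum_{j<k}\binom kj\nu_{a,j}(\delta_1Z_1)^{k-j},\qquad
\nu_{a,k}=E(\tilde Y^k\tilde X^a)\frac{\operatorname{cov}(P_{a,k},Z_1)}{\operatorname{cov}(\tilde Y^k\tilde X^a,Z_1)}-E(P_{a,k}). \tag{2}$$

In Design II, let $Y_0=Y-\delta_1Z_1$ and $\delta_S=(\delta_2,\dots,\delta_q)^T$. For any monomial $g$ in $(\tilde X,S)$,

$$E(\tilde Y^kg\mid Z_1)=\sum_{j=0}^k\binom kjE(\Psi^kY_0^{\,j}g)(\delta_1Z_1)^{k-j}. \tag{3}$$

Polynomial regression on $Z_1$ therefore gives $E(\Psi^kY_0^{\,j}g)$ for $j\le k$, as in the moment method for random coefficient models (Beran and Hall, 1992). The distortion itself now serves as an instrument for $S$:

$$E(\Psi^kY_0)=E(V)E(\Psi^k)+\delta_S^TE(\Psi^kS),\qquad k=1,\dots,L. \tag{4}$$

Solve (4) for $(EV,\delta_S)$ by least squares, and denote the Gram matrix of this system by $\mathbf Q_L$. Then expand the numerator of

$$\nu_{a,k}=E\{\Psi^k(Y_0-\delta_S^TS)^k\tilde X^a\}\big/E(\Psi^k\tilde X^a). \tag{5}$$

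**Second step.** Form the formal power series

$$H_a(s)=\sum_{k\ge0}\nu_{a,k}s^k/k!,\qquad h_a=H_a/H_0 .$$

Let $K_a(s)=\sum_kE(X^aW^k)s^k/k!$, and let $\Lambda$ be the exponential moment series of $\gamma_0+e$. Independence of $e$ and $X$ gives $H_a=\Lambda K_a/\mu_a$. Hence $h_a=K_a/(\mu_aK_0)$, which is free of the error. Since $K_a'=\sum_r\gamma_rK_{a+\mathbf 1_r}$, we obtain $K_0'/K_0=\sum_r\gamma_rm_rh_{\mathbf 1_r}$ and

$$h_a'+h_a\sum_{r=1}^p\gamma_rm_rh_{\mathbf 1_r}=\sum_{r=1}^p\gamma_r\frac{\mu_{a+\mathbf 1_r}}{\mu_a}\,h_{a+\mathbf 1_r}. \tag{6}$$

The unknown moments of $X$ appear only as coefficients on the right side, so they can be projected out. Let $[f]_N$ be the vector of coefficients of $s^0,\dots,s^N$ in $f$. For $1\le|a|\le N$, let $\mathbf A_a$ and $\mathbf B_a$ be the matrices whose $r$th columns are $[h_{a+\mathbf 1_r}]_N$ and $m_r[h_ah_{\mathbf 1_r}]_N$. Let $\Pi_a$ project onto the orthogonal complement of the columns of $\mathbf A_a$. Then (6) yields

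$$\mathbf G_N\gamma=-\sum_{1\le|a|\le N}\mathbf B_a^T\Pi_a[h_a']_N,\qquad \mathbf G_N=\sum_{1\le|a|\le N}\mathbf B_a^T\Pi_a\mathbf B_a. \tag{7}$$

Finally, $\gamma_0=\nu_{0,1}-\sum_r\gamma_rm_r$.

The estimator $\hat\alpha_n$ replaces every expectation above by a sample mean, with the following conventions.

- $\hat\Pi_a$ projects onto the eigenvectors of $\hat{\mathbf A}_a\hat{\mathbf A}_a^T$ whose eigenvalues are at most $n^{-1/4}$.
- $\hat L$ and $\hat N$ are the least orders, at most $n$, for which the smallest eigenvalues of $\hat{\mathbf Q}_L$ and $\hat{\mathbf G}_N$ exceed $n^{-1/4}$.
- If any operation is undefined, $\hat\alpha_n=0$.

For $p=1$ the second step has a simple form. Put $d_a=\nu_{a+1,1}-\nu_{a,1}$ and $t_a=\nu_{a,2}-\nu_{a,1}\nu_{a+1,1}$. With $\rho_a=\mu_{a+1}/\mu_a$ and $\sigma^2=\operatorname{var}(e)$, we have

$$\nu_{a,1}=\gamma_0+\gamma_1\rho_a,\qquad \nu_{a,2}=\sigma^2+\gamma_0^2+2\gamma_0\gamma_1\rho_a+\gamma_1^2\rho_a\rho_{a+1}.$$

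It follows that

$$d_a=\gamma_1(\rho_{a+1}-\rho_a),\qquad t_a=\sigma^2-\gamma_0d_a. \tag{8}$$

The points $(d_a,t_a)$ thus lie on a line with slope $-\gamma_0$. If $\gamma_1\ne0$, the first two points are distinct unless the skewness of $X$ equals twice its coefficient of variation. In particular, they are distinct for every symmetric predictor.

## 4 Identification and asymptotic properties

Two conditions on the latent predictors appear below.

- **(E)** The function $x\mapsto\gamma^Tx$ has a unique maximizer, or a unique minimizer, on the support of $X$.
- **(R)** The matrix $\operatorname{var}\{E(X\mid W)\}$ is nonsingular.

The matrix in (R) is that of sliced inverse regression (Li, 1991), with $W$ as the response.

**Theorem 1.** *Assume (C1)–(C5), so that the model is admissible and $X$ has compact support in $(0,\infty)^p$.*

*(a) The vector $\delta$, the law of $e$ and the law of $W-EW$ are identified.*

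*(b) The whole vector $\alpha$ is identified if (E) holds, if (R) holds, or if $\gamma=0$. In particular, it is always identified when $p=1$. For any $p$ and any fixed law of $X$, it is identified for all $\gamma$ outside a Lebesgue null set.*

*(c) If (E) holds and no $\gamma_r$ is zero, the laws of $X$ and of $(\Psi,\Phi_1,\dots,\Phi_p)$ are also identified.*

The competing models in Theorem 1 are not required to have bounded predictors.

For $p\ge2$ the null set can be nonempty. Let $R,B,B^*$ be independent and nonconstant. Let $R$ have compact support in $(0,\infty)$, and let $B,B^*$ have compact supports in $(0,1)$ and means $b\ne b^*$. Take

$$X=R\,(B,\,1-B)^T,\qquad X^*=R\Big(\frac{b}{b^*}B^*,\ \frac{1-b}{1-b^*}(1-B^*)\Big)^T .$$

The slopes $(1,1)$ for $X$ and $(b^*/b,(1-b^*)/(1-b))$ for $X^*$ both give $W=R$. Distort $X$ by $(B^*/b^*,(1-B^*)/(1-b^*))$ and $X^*$ by $(B/b,(1-B)/(1-b))$. The distorted predictors then coincide.

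The next theorem shows how boundedness enters. It is an analogue of Reiersøl's theorem, with the gamma law in the role of the normal law.

**Theorem 2.** *Let $p=q=1$ and assume (C1)–(C4). Then $\alpha$ fails to be identified if and only if $\gamma_1\neq0$, $X$ is gamma distributed, say with shape $\kappa$ and scale $\theta$, and at least one of the following holds.*

*(i) For some $\lambda>0$, $e$ is distributed as $e^\circ+\gamma_1\theta(G-\lambda)$, where $G$ is standard gamma with shape $\lambda$ and is independent of $e^\circ$.*

*(ii) For some $\lambda\in(0,\kappa)$, $(\Psi,\Phi_1)$ is distributed as $(\Psi^\circ,\Phi^\circ B/EB)$, where $B$ is $\mathrm{Beta}(\kappa-\lambda,\lambda)$ and is independent of $(\Psi^\circ,\Phi^\circ)$.*

When the response is known to be undistorted, taking the logarithm of the predictor gives a model of the type studied by Schennach and Hu (2013), with an exponential regression function. We claim no priority for that case. The exponential is a limit of their exceptional functions $a+b\log(e^{cx}+d)$, and the gamma exception corresponds to this limit.

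We turn to inference. Let $N_0$, and in Design II also $L_0$, be the least orders for which $\mathbf G_N$ and $\mathbf Q_L$ are nonsingular. Let $\xi$ be the finite vector of monomials in $(\tilde Y,\tilde X,Z)$ that the procedure uses at these orders. Let $F$ be the map from $E\xi$ to $\alpha$ that the procedure defines when the ranks of the $\Pi_a$ are held at their true values.

**Theorem 3.** *Under (C1)–(C5) and (R), the orders $N_0$ and $L_0$ are finite, $F$ is smooth near $E\xi$ with Jacobian $J$ at that point, and*

$$\sqrt n(\hat\alpha_n-\alpha)\xrightarrow{\mathcal D}\mathbb N(0,\Sigma),\qquad \Sigma=J\operatorname{var}(\xi)J^T .$$

**Theorem 4.** *Assume the conditions of Theorem 3. At the selected orders and ranks, let $\hat J$ be the Jacobian evaluated at the sample mean of $\xi$, and let $\hat\Omega$ be the sample covariance matrix of $\xi$. Then $\hat\Sigma=\hat J\hat\Omega\hat J^T\xrightarrow{p}\Sigma$.*

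Hence $\hat\alpha_{nj}\pm z(\hat\Sigma_{jj}/n)^{1/2}$, with $z$ a standard normal quantile, has the nominal asymptotic coverage whenever $\Sigma_{jj}>0$.

**Remark 1.** For $p=1$, (R) says only that $\gamma_1\ne0$. In general, under (C5), it says that the vectors $\operatorname{cov}(X,W^k)$, $k\ge1$, span $\mathbb R^p$. Their minors are polynomials in $\gamma$. So, for a given law of $X$, (R) holds either for no $\gamma$ or for almost every $\gamma$. The first alternative occurs for elliptical laws with $p\ge2$. The second occurs when $X$ has finite support, because $W$ then determines $X$ for almost every $\gamma$.

The second alternative also occurs when the $X_r$ are independent. In that case $E(b^TX\mid W)$ is constant only if $\sum_rb_r\ell_r(\gamma_rs)$ is constant in $s$, where $\ell_r$ is the logarithmic derivative of the moment generating function of $X_r$. Each $\ell_r$ has poles, by Hadamard's factorization theorem. For almost every $\gamma$ the poles of different terms do not meet, which forces $b=0$.

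**Remark 2.** A binary $Z_1$ can be combined with further undistorted predictors if independence is assumed conditionally. Let $S$ take finitely many values, with $\operatorname{var}(S)$ nonsingular. Suppose that $X$, $U$ and $Z_1$ are independent given $S$, and put $\bar\psi=E(\Psi\mid S)$ and $\bar\phi_r=E(\Phi_r\mid S)$. Within a stratum of $S$, the variables $\bar\psi Y$ and $\bar\phi_rX_r$ follow Design I with coefficients

$$\beta_0=(\gamma_0+\delta_S^TS)\bar\psi,\qquad \beta_r=\gamma_r\bar\psi/\bar\phi_r,\qquad \eta=\delta_1\bar\psi .$$

These parallel the varying coefficient relations of Şentürk and Nguyen (2009), with $S$ in place of $U$. If Theorem 1(b) applies in every stratum, then $\delta_1=E\eta$ and $\bar\psi=\eta/\delta_1$. Further, $\gamma_r=1/E(\bar\psi/\beta_r)$, or $\gamma_r=0$ if $\beta_r=0$. Finally, $\beta_0/\bar\psi$ gives $\gamma_0$ and $\delta_S$.

## 5 A numerical example

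The following calculation is exact. Let $X\in\{1,3\}$, $Z_1\in\{0,1\}$, $e\in\{-1,1\}$ and $\Psi=\Phi_1\in\{1/2,3/2\}$ be independent, each taking its two values with equal probability. Let $Y=10-X+2Z_1+e$. Least squares on the distorted variables converges to the slope $13/9$, which has the wrong sign. Table 1 lists the observable moments and the output of (2).

**Table 1.** Values of $E(\tilde X^a\tilde Y^k\mid Z_1)$, and the recovered $\nu_{a,k}$.

| $(a,k)$ | $Z_1=0$ | $Z_1=1$ | $\nu_{a,k}$ |
|---|---|---|---|
| (0,1) | 8 | 10 | 8 |
| (1,1) | 18.75 | 23.75 | 7.5 |
| (2,1) | 63 | 80.5 | 7.2 |
| (0,2) | 82.5 | 127.5 | 66 |
| (1,2) | 203 | 322 | 58 |

We find $(d_0,t_0)=(-0.5,6)$ and $(d_1,t_1)=(-0.3,4)$. By (8), $\gamma_0=10$ and $\sigma^2=1$. Then $\gamma_1=(8-10)/2=-1$, as required.

## 6 Proofs of the main results

The technical conditions are as follows.

- **(C1)** $\Psi,\Phi_1,\dots,\Phi_p$ are positive and bounded, with mean one.
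- **(C2)** $X$ is independent of $U$, and $e$ is independent of $(X,Z,U)$. Also $Ee=0$, and $E\exp(c|e|)<\infty$ for some $c>0$.
- **(C3)** $Y,X_1,\dots,X_p$ are positive, $X$ has moments of all orders, $\operatorname{var}(X)$ is nonsingular, and $Z$ is bounded.
- **(C4)** $Z_1$ is independent of $(X,S,U)$, $\delta_1\ne0$, and Design I or Design II holds.
- **(C5)** The support of $X$ is a compact subset of $(0,\infty)^p$.

An asterisk marks a second admissible model with the same observable law. By Lemma 1, the two models share $\delta$, all the $\nu_{a,k}$ and hence all the $h_a$. They also share the means $m_r$. Put $c_a=\mu_a^*/\mu_a$, so that $c_0=c_{\mathbf 1_r}=1$. The symbol $\odot$ denotes the coordinatewise product.

### Proof of Theorem 1

Equation (6) for the second model shows that $g=\gamma^*$ satisfies the hypothesis of Lemma 2. Hence there is a constant $D$ such that

$$\sum_r(\gamma_r^*-\gamma_r)m_rh_{\mathbf 1_r}=D,\qquad E\{(\gamma^*-\gamma)^TX\mid W\}=D. \tag{9}$$

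The first identity says that $(K_0^*)'/K_0^*=K_0'/K_0+D$. Thus $K_0^*=e^{Ds}K_0$ as formal series, and $h_a^*=h_a$ then gives $K_a^*=c_ae^{Ds}K_a$.

In particular, $W^*-D$ has the moments of the bounded variable $W$, and therefore has its law. Finite measures on a compact interval are determined by their moments, so

$$E\{X^{*a}f(W^*-D)\}=c_aE\{X^af(W)\} \tag{10}$$

for all $a$ and all bounded measurable $f$.

From $\Lambda^*K_0^*=H_0=\Lambda K_0$ we get $\Lambda^*=e^{-Ds}\Lambda$. The centred variables $e^*$ and $e$ therefore have the same moments, and by (C2) the same law. This proves (a).

For (b) it suffices to show $\gamma^*=\gamma$, because $\gamma_0=\nu_{0,1}-\sum_r\gamma_rm_r$. Under (R) this is immediate from (9). If $\gamma=0$, then $W^*$ is constant, and (C3) gives $\gamma^*=0$.

Now assume (E). Let $\bar x$ be the unique maximizer; a minimizer is handled in the same way. For $\varepsilon>0$ consider the events

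$$\mathcal E_\varepsilon=\{W>\gamma^T\bar x-\varepsilon\},\qquad \mathcal E^*_\varepsilon=\{W^*-D>\gamma^T\bar x-\varepsilon\}.$$

They have the same positive probability. By compactness, $X\to\bar x$ uniformly on $\mathcal E_\varepsilon$ as $\varepsilon\to0$. Hence (10) gives

$$E(X^{*a}\mid\mathcal E^*_\varepsilon)\to c_a\bar x^a. \tag{11}$$

Define $C_{rl}=c_{\mathbf 1_r+\mathbf 1_l}-1$. By (11), $\operatorname{var}(X^*\mid\mathcal E^*_\varepsilon)$ converges to the matrix with entries $C_{rl}\bar x_r\bar x_l$. All $\bar x_r$ are positive, so $C$ is positive semidefinite.

Next, $EX^*=EX$ and $E(X_r^*X_l^*)=(1+C_{rl})E(X_rX_l)$. Also, by (9), $(\gamma^*-\gamma)^TX$ is uncorrelated with $W$. Therefore

$$\operatorname{var}(W^*)=\operatorname{var}(W)+\operatorname{var}\{(\gamma^*-\gamma)^TX\}+E\{(\gamma^*\odot X)^TC(\gamma^*\odot X)\}. \tag{12}$$

We showed that $\operatorname{var}(W^*)=\operatorname{var}(W)$. The last two terms of (12) are nonnegative, so both vanish. By (C3), $\gamma^*=\gamma$.

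For $p=1$, either $\gamma=0$ or (E) holds. For general $p$, the maximum of $\gamma^Tx$ over the support of $X$ is a finite convex function of $\gamma$, and so is differentiable almost everywhere. Every maximizer is a subgradient, so (E) holds at each point of differentiability. This proves (b).

For (c), the vanishing of the last term of (12) gives $C(\gamma\odot X)=0$ almost surely. No $\gamma_r$ is zero and $X$ lies in no hyperplane, so $C=0$. The conditional law of $X^*$ given $\mathcal E_\varepsilon^*$ then converges to the point mass at $\bar x$. Its moments of each order stay bounded by (11), so they converge as well, and $c_a=1$ for all $a$. Thus $X^*$ has the law of $X$.

By Lemma 1, $E(\Psi^k\tilde X^a)=E(\Psi^k\Phi^a)\mu_a$ is identified. Hence so are all mixed moments of the bounded vector $(\Psi,\Phi)$, and therefore its law. ∎

### Proof of Theorem 2

*Necessity.* Since $X$ is positive and nonconstant, the Cauchy–Schwarz inequality gives $\rho_{a+1}>\rho_a$. By (8), $\gamma_1=0$ exactly when $d_0=0$, and then $\alpha$ is identified. If the $d_a$ are not all equal, (8) determines $\gamma_0$, and then $\gamma_1=(\nu_{0,1}-\gamma_0)/m_1$.

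Failure of identification therefore requires $d_a=d\ne0$ for all $a$. In that case $\rho_a=\theta(\kappa+a)$, with $\theta=d/\gamma_1$ and $\kappa=m_1/\theta$. So $X$ has the moments of a gamma law, and these determine the law. The same holds for $X^*$, with $\gamma_1^*\theta^*=d$ and $\kappa^*\theta^*=m_1$. Since $\gamma_1=d\kappa/m_1$ and $\gamma_1^*=d\kappa^*/m_1$, the two models have different coefficients only if $\kappa^*\ne\kappa$.

Suppose that $\kappa^*=\kappa+\lambda$ with $\lambda>0$. Then $W^*$ is distributed as $W+dG$, with $G$ an independent standard gamma variable of shape $\lambda$. Cancel $K_0$ in $\Lambda K_0=\Lambda^*K_0^*$ and centre. This shows that $e$ has the moments of $e^*+d(G-\lambda)$, and (C2) gives (i).

Suppose instead that $\kappa^*=\kappa-\lambda$. Then $c_a=E(B/EB)^a$ for $B\sim\mathrm{Beta}(\kappa-\lambda,\lambda)$. Lemma 1 gives $E(\Psi^k\Phi_1^a)=c_aE(\Psi^{*k}\Phi_1^{*a})$ for all $k$ and $a$. The variables are bounded, so (ii) follows.

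*Sufficiency.* We use the classical relation between beta and gamma variables (see Lukacs, 1955). If two independent gamma variables have a common scale, their sum is gamma and is independent of the share of the first, which is beta.

Under (i), realize $e$ as stated, and put $B=X/(X+\theta G)$. Take

$$X^*=E(B)(X+\theta G),\qquad e^*=e^\circ,\qquad (\Psi^*,\Phi_1^*)=(\Psi,\Phi_1B/EB),$$

with $\gamma_1^*=\gamma_1/EB$ and $\gamma_0^*=\gamma_0-\gamma_1\theta\lambda$.

Under (ii), realize the distortions as stated. Take

$$X^*=BX/EB,\qquad e^*=e+\gamma_1\{(1-B)X-\theta\lambda\},\qquad (\Psi^*,\Phi_1^*)=(\Psi^\circ,\Phi^\circ),$$

with $\gamma_1^*=\gamma_1EB$ and $\gamma_0^*=\gamma_0+\gamma_1\theta\lambda$.

In both cases $Y$, $\tilde Y$ and $\tilde X$ are unchanged, while $\gamma_1^*\ne\gamma_1$. The beta–gamma relation makes $X^*$, $e^*$, $Z_1$ and $(\Psi^*,\Phi_1^*)$ independent. An independent summand of $e$ inherits its exponential moment, and $\Phi^\circ$ is bounded because $\Phi^\circ B$ is. The new model is therefore admissible. ∎

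### Proof of Theorems 3 and 4

Lemmas 1 and 3 show that $L_0$ and $N_0$ are finite. Every monomial in the data has finite variance, so its sample mean has error $O_p(n^{-1/2})$.

At fixed orders, the quantities (2)–(5) and the entries of $\mathbf Q_L$, $\mathbf A_a$, $\mathbf B_a$ and $[h_a']_N$ are rational functions of finitely many means. By Lemma 1 their denominators do not vanish at the true values, provided that (4) is solved at $L=L_0$.

In Design II it follows that $\hat{\mathbf Q}_L-\mathbf Q_L=O_p(n^{-1/2})$ for $L\le L_0$. By Weyl's inequality, $\operatorname{pr}(\hat L=L_0)\to1$.

In both designs we then have $\hat{\mathbf A}_a\hat{\mathbf A}_a^T-\mathbf A_a\mathbf A_a^T=O_p(n^{-1/2})$ for the finitely many pairs $(a,N)$ with $N\le N_0$. The threshold $n^{-1/4}$ therefore gives every $\hat\Pi_a$ the correct rank, with probability tending to one.

The projection onto a group of eigenvalues that is separated from the remaining ones is a smooth function of a symmetric matrix, by its representation as a contour integral of the resolvent. Hence $\hat{\mathbf G}_N-\mathbf G_N=O_p(n^{-1/2})$ for $N\le N_0$, and $\operatorname{pr}(\hat N=N_0)\to1$. The same fact shows that $F$ is smooth near $E\xi$.

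Thus $\hat\alpha_n=F(\bar\xi_n)$ with probability tending to one, where $\bar\xi_n$ is the sample mean. Also $F(E\xi)=\alpha$, by Lemma 1 and (7). The central limit theorem and the delta method give Theorem 3. Continuity of the Jacobian and the law of large numbers give Theorem 4. ∎

## 7 Discussion

In CAR, undistorted predictors were an extension that the estimators had to accommodate. The results above show that they also carry information about the distortion. Under the stated conditions, one randomized predictor with a constant additive effect carries enough to replace the confounder. Where $U$ is recorded, comparing $\hat\alpha_n$ with the binning estimator offers a check on whether $U$ accounts for all of the distortion.

The method has limits. It rests on higher moments, and its variance can be large when $\delta_1$ is small or the predictor is close to gamma. The asymptotic results are pointwise. We make no claim of efficiency and have not studied finite sample behaviour.

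The negative results, Proposition 1 and the sufficiency part of Theorem 2, use the freedom to choose the joint law of the distortions. They need not persist if the distortions are known to be smooth functions of a scalar.

Two questions remain open. The first is whether root-$n$ estimation is always possible when (E) holds but (R) fails, as for elliptical predictors. The second is how far the independence of $Z_1$ and $X$ can be relaxed beyond Remark 2.

## Appendix

**Lemma 1.** *Under (C1)–(C4), the formulas of the first step hold, their denominators are nonzero, and in Design II $\mathbf Q_L$ is nonsingular for all large $L$. Consequently $\delta$, $\nu_{a,k}$ and $\pi_{a,k}=E(\Psi^k\tilde X^a)$ are identified for all $a$ and $k$.*

*Proof.* By (C2) and (C4), $Z_1$ is independent of $(X,S,U,e)$, and $(X,V)$ is independent of $U$. In particular, $E(\tilde Y\mid Z_1)=E(\Psi Y_0)+\delta_1Z_1$, which gives $\delta_1$. Also $\pi_{a,k}=E(\Psi^k\Phi^a)\mu_a>0$, and $\pi_{a,0}$ is observable.

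In Design I, for $k\ge1$,

$$E(\tilde Y^k\tilde X^a\mid Z_1)=\pi_{a,k}(\nu_{a,k}+P_{a,k}).$$

For almost every value $z$ of $Z_1$ we have $V+\delta_1z>0$ almost surely, because $Y>0$. On the set of such $z$, the function $z\mapsto E\{X^a(V+\delta_1z)^k\}$ is strictly monotone. Hence $\operatorname{cov}(\tilde Y^k\tilde X^a,Z_1)=\pi_{a,k}\operatorname{cov}(P_{a,k},Z_1)$ is nonzero. This relation gives $\pi_{a,k}$, and taking expectations in the display gives (2). Induction on $k$ completes this case.

In Design II, (3) is the binomial theorem. The Gram matrix of $1,Z_1,\dots,Z_1^k$ is nonsingular because $Z_1$ has infinite support. Taking $j=0$ and $g=\tilde X^a$ gives $\pi_{a,k}$. Equations (4) and (5) follow from $Y_0=V+\delta_S^TS$ and the independence of $(X,V)$ and $U$.

Suppose that $E\{\Psi^k(c+b^TS)\}=0$ for all $k\ge1$. Since $\Psi$ is bounded, the Weierstrass theorem gives $\Psi E(c+b^TS\mid\Psi)=0$. Hence $b=0$ and $c=0$. The null spaces of the $\mathbf Q_L$ thus decrease to $\{0\}$. Being finite dimensional, they equal $\{0\}$ for large $L$. ∎

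**Lemma 2.** *Assume (C1)–(C5). Let $g\in\mathbb R^p$ be such that, for every $a\ne0$,*

$$h_a'+h_a\sum_rg_rm_rh_{\mathbf 1_r}\in\operatorname{span}\{h_{a+\mathbf 1_1},\dots,h_{a+\mathbf 1_p}\}.$$

*Then $D=\sum_r(g_r-\gamma_r)m_rh_{\mathbf 1_r}$ is a constant, and $E\{(g-\gamma)^TX\mid W\}=D$.*

*Proof.* Choose $w$ with $|W|\le w$. Each $K_a(s)=E(X^ae^{sW})$ is entire, with $|K_a(s)|\le\mu_ae^{w|s|}$. The series $D$ is the expansion at zero of the meromorphic function

$$D(s)=E\{(g-\gamma)^TX\,e^{sW}\}\big/E(e^{sW}). \tag{13}$$

Subtract (6) from the hypothesis and multiply by $\mu_aK_0$. This shows that $DK_a$ is a linear combination of $K_{a+\mathbf 1_1},\dots,K_{a+\mathbf 1_p}$. The same is true for $a=0$, by (13). By induction, $D^jK_0$ is a linear combination of the $K_a$ with $|a|=j$. So for every $j\ge1$ the function $D^jK_0$ is entire, and there is a constant $M_j\ge1$ with

$$|D(s)|^j\,|K_0(s)|\le M_je^{w|s|}. \tag{14}$$

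A pole of $D$ would be a pole of $D^jK_0$ for large $j$. Hence $D$ is entire.

Let $\langle f\rangle_\rho$ denote the average of $f$ over the circle $|s|=\rho$. Since $K_0(0)=1$, Jensen's formula gives $\langle\log|K_0|\rangle_\rho\ge0$. Therefore

$$\langle\log^-|K_0|\rangle_\rho\le\langle\log^+|K_0|\rangle_\rho\le w\rho .$$

Combining this with (14) gives

$$\langle\log^+|D|\rangle_\rho\le(\log M_j+2w\rho)/j .$$

As $j$ is arbitrary, the left side is $o(\rho)$ as $\rho\to\infty$. The function $\log^+|D|$ is subharmonic, so the Poisson inequality yields

$$\max_{|s|\le\rho}\log^+|D(s)|\le3\langle\log^+|D|\rangle_{2\rho}=o(\rho).$$

Thus $D$ has exponential type zero. By (13) and (C5), it is bounded on the real line.

Bernstein's inequality states that an entire function $f$ of exponential type at most $\tau$, bounded on the real line, satisfies $\sup_{\mathbb R}|f'|\le\tau\sup_{\mathbb R}|f|$ (Boas, 1954, Chapter 11). Letting $\tau\to0$ shows that $D$ is constant.

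Now (13) gives $E[\{(g-\gamma)^TX-D\}e^{sW}]=0$ for all complex $s$. The last assertion follows from the uniqueness theorem for Fourier transforms. ∎

**Lemma 3.** *Under (C1)–(C5) and (R), $\mathbf G_N$ is nonsingular for all large $N$.*

*Proof.* For $b\in\mathbb R^p$ put $D_b=\sum_rb_rm_rh_{\mathbf 1_r}$. The vector $b$ lies in the null space of $\mathbf G_N$ exactly when, for each $a$ with $1\le|a|\le N$, the set

$$\mathcal S_{a,N}=\Big\{\zeta\in\mathbb R^p:\ \Big[D_bh_a-\sum_r\zeta_rh_{a+\mathbf 1_r}\Big]_N=0\Big\}$$

is nonempty. The null spaces therefore decrease with $N$.

Suppose that $b$ lies in all of them. For fixed $a$, the $\mathcal S_{a,N}$ form a decreasing sequence of nonempty affine subspaces of $\mathbb R^p$, so they have a common point. Hence $D_bh_a$ lies in the span of the $h_{a+\mathbf 1_r}$ for every $a\neq0$.

By (6), $g=\gamma+b$ satisfies the hypothesis of Lemma 2. So $E(b^TX\mid W)$ is constant, and (R) gives $b=0$. The null spaces thus decrease to $\{0\}$, and they equal $\{0\}$ for large $N$. ∎
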